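# Limits for Compact Plan Representations with Memory: A Conditional Lower Bound and a Matching Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan of exponential length can sometimes be described by a small program. Bäckström and Jonsson proved that if every solvable STRIPS instance has a plan with a compact random-access representation, then the polynomial hierarchy collapses. We extend their theorem to representations that compute while the plan is being executed. These are polynomial-size circuits that see the current time and state and also maintain a private memory. We prove that if $n-n^{\varepsilon}$ bits of such memory suffice for all solvable instances, where $n$ is the number of variables and $\varepsilon>0$ is fixed, then **PSPACE** ⊆ **NP/poly**. For random access, and for logarithmic memory, representations always exist if and only if **PSPACE** ⊆ **P/poly**. We then show that the first bound is asymptotically the best that a relativizing proof can give. There is an oracle relative to which the polynomial hierarchy is infinite, although $n+o(n)$ bits suffice for optimal plans of all solvable instances, including those that consult the oracle. In particular, no relativizing proof extends the theorem of Bäckström and Jonsson to arbitrary sequential-access representations.

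## 1. Introduction

A program that describes a long sequence can deliver it in different ways. It may compute each element directly from its position, or it may produce the elements in order and carry information from one to the next. The second way is potentially much stronger, since the work needed for a difficult element can be spread over all the steps that precede it.

This difference matters in automated planning, where an instance with $n$ variables may have only plans of length exponential in $n$. Some restricted classes admit polynomial-size macro plans (Giménez & Jonsson, 2008). For the general case, Bäckström and Jonsson (2012) define compact random-access representations (CRARs) and compact sequential-access representations (CSARs). Their central negative result, Theorem 25, says that the polynomial hierarchy collapses if every solvable STRIPS instance has a plan with a polynomial CRAR. They leave the corresponding question for CSARs open, apart from a result that also assumes efficient verification. Liberatore (2005) proves related conditional bounds for circuits that obtain the next step from the time or from the state. Later work compares these concepts with plans described by hierarchies of automata (Bäckström, Jonsson, & Jonsson, 2014).

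The obstacle for sequential access is memory. The proof for CRARs places the answer to a hard question at a known position in the plan and looks it up. If the representation has memory, then the lookup also requires the memory contents at that position, which may be the result of an exponentially long computation. It is therefore natural to ask how much memory a lower bound can tolerate. We show that the answer, for relativizing proofs of a collapse, is $(1\pm o(1))n$ bits in addition to the time and the state.

Section 2 fixes notation and collects the results we use. Section 3 defines representations with a given amount of memory. CRARs need none, while polynomial memory gives exactly the CSARs. Section 4 contains the lower bounds. We first show that CRARs always exist if and only if **PSPACE** ⊆ **P/poly**, and that logarithmic memory makes no difference (Theorem 6). We then prove the main result: if $n-n^\varepsilon$ bits always suffice, then **PSPACE** ⊆ **NP/poly** (Theorem 10). This has both a weaker hypothesis and a stronger conclusion than Theorem 25 of Bäckström and Jonsson. Section 5 constructs an oracle relative to which $n+o(n)$ bits always suffice and the polynomial hierarchy is infinite (Theorem 13). We do not settle the CSAR question for ordinary STRIPS, but this theorem shows that deriving a collapse from the existence of CSARs requires a non-relativizing argument. Section 6 discusses the origins of our techniques and some open questions.

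## 2. Preliminaries

We first recall the planning concepts and then the complexity theory that we need. All logarithms have base 2.

### 2.1 Planning

A STRIPS instance $\boldsymbol p=\langle V,A,I,G\rangle$ has propositional variables $V$, actions $A$, an initial state $I$ and a set $G$ of goal literals. Each action has a precondition and a postcondition, which are consistent sets of literals. A plan is a sequence of actions that can be executed from $I$ and ends in a state satisfying $G$. Throughout, $n=|V|$, and $N\ge n$ is the number of bits in the encoding of $\boldsymbol p$. States are identified with $n$-bit numbers.

We order the actions as they are listed, and we compare sequences of equal length lexicographically. The *canonical plan* of a solvable instance is the first of its shortest plans. It has fewer than $2^n$ actions. Its action at a given position can be computed in polynomial space, since distances to the goal can.

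**Definition 1** (Bäckström & Jonsson, 2012). A *polynomial CRAR* of a plan is a deterministic Turing machine (DTM) that maps each position $t$ to action number $t$. A *polynomial CSAR* is a DTM without input that outputs the actions in order. In both cases the size of the machine, its space and its time per action are bounded by a polynomial in $N$.

Whenever we say that all instances have polynomial representations, the same polynomial must serve for all of them.

### 2.2 Complexity Theory

The classes **P/poly** and **NP/poly** consist of the languages with polynomial-size deterministic and nondeterministic circuits, respectively.

**Theorem 2.** *a) If* **PSPACE** ⊆ **P/poly**, *then* **PSPACE** $=\Sigma_2^p$ *(Karp & Lipton, 1980). b) If* co**NP** ⊆ **NP/poly**, *then the polynomial hierarchy collapses, and this holds relative to every oracle (Yap, 1983). c) If* **PSPACE** ⊆ **NP/poly**, *then* **PSPACE** $=\Sigma_3^p$.

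Part c is folklore. To prove a quantified Boolean formula true, guess a nondeterministic circuit that accepts it. Then check that every accepted formula is either a true formula without variables or follows from accepted instantiations of its first variable. This check is in $\Pi_2^p$.

Section 5 uses two results about circuits of constant depth and unbounded fan-in. Let $\mathrm{Sip}_{d,m}$ be the function that maps a table $B$ of $2^{dm}$ bits to the truth value of $\exists i_1\forall i_2\cdots\, B(i_1\cdots i_d)$, where the $d$ alternating quantifiers range over $\{0,1\}^m$.

**Theorem 3.** *a) For every $d$ there is a $d'$ such that, for every polynomial $p$ and all large $m$, no probabilistic circuit of depth $d$ and size $2^{p(m)}$ computes $\mathrm{Sip}_{d',m}$ with error at most $1/3$ on every input. b) For every $d$ there is a $c$ such that the following holds for large $s$. Replacing the uniform distribution by a $(\log s)^c$-wise independent one changes the acceptance probability of a circuit of depth $d$ and size $s$ by at most $1/3$.*

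Part a is the depth hierarchy theorem of Håstad (1986), combined with the fact that randomness can be removed at a polynomial cost in size and a constant cost in depth (Ajtai & Ben-Or, 1984). Part b is due to Braverman (2010).

## 3. Representations with Memory

An agent that executes a plan knows the state and the number of steps taken. We give this information to the representation for free and count only what it remembers in addition.

**Definition 4.** A *controller* for an instance consists of a Boolean circuit $C$, a string $\mu_0\in\{0,1\}^h$ and a binary number $\ell$. It represents the sequence $\langle a_1,\ldots,a_\ell\rangle$ given by
$$(a_{t+1},\mu_{t+1})=C(t,s_t,\mu_t)\qquad(0\le t<\ell),$$
where $s_0=I$, the state $s_{t+1}$ results from applying $a_{t+1}$ in $s_t$, and every $\mu_t$ has $h$ bits. Its *size* is the length of its description and its *memory* is $h$.

For a bound $h$ depending on $n$ and $N$, we say that *memory $h$ suffices* if there is a polynomial $p$ such that every solvable instance has a plan with a controller of size at most $p(N)$ and memory at most $h$.

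The memory bound restricts neither the fixed data in $C$ nor the workspace used within a step.

**Observation 5.** *A plan with a polynomial CRAR has a polynomial-size controller with memory 0. A plan has a polynomial CSAR if and only if it has a polynomial-size controller.*

*Proof.* Convert the computation of one action into a circuit. For a CSAR, the memory holds the configuration of the machine between outputs. In both cases the space bound implies that $\ell$ has polynomially many bits. Conversely, a DTM can store $t$, $s_t$ and $\mu_t$ and evaluate $C$ repeatedly. □

Controllers with memory 0 also include reactive plans given by circuits. For example, the hard instances in the proof of Bäckström and Jonsson's Theorem 25 are designed to have only one applicable action in each reachable state. Such instances are trivial for a controller, so we need different ones.

## 4. Lower Bounds

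We begin with logarithmic memory, where an exact characterisation is possible. The same planning instances are then used for the main result.

### 4.1 Random Access and Logarithmic Memory

**Theorem 6.** *The following statements are equivalent.*

1. **PSPACE** ⊆ **P/poly**.
2. *Every solvable STRIPS instance has an optimal plan with a polynomial CRAR.*
3. *Every solvable STRIPS instance has a plan with a polynomial CRAR.*
4. *Memory $O(\log N)$ suffices.*

The proof uses instances in which the plan must announce many answers in quick succession, before any of them is checked. The idea of committing first and verifying afterwards comes from Construction 16 of Bäckström and Jonsson (2012).

**Construction 7.** Fix a DTM. Suppose that, given some parameter string, it computes a function $g:\{0,1\}^\sigma\times\{1,\ldots,k\}\to\{0,1\}$ in space $S\ge2$, where $S$ includes the parameters and the input. Consider the program in Figure 1.

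```
for each x in {0,1}^σ, in increasing order, do      (round x)
    for i = 1,...,k do
        guess y_i
    for i = 1,...,k do
        b := g(x,i)
        check that y_i = b, and clear y_i
```
Figure 1: The program encoded by Construction 7.

Apart from the guess and the check, write it with instructions that read at most two bits, write at most one bit and select the next instruction. Increment counters by straight-line code. Compute $g(x,i)$ by applying the one-step circuit of the DTM a fixed number $2^{O(S)}$ of times, leaving halting configurations unchanged. Clear all work bits at the end of each round.

The instance $\boldsymbol p_g$ has the variables $y_1,\ldots,y_k$, one variable for each other bit of the program, and one variable for each instruction, marking the current one. An ordinary instruction becomes at most four actions, one for each value of the bits it reads. The guess becomes $2k$ actions $guess_i^b$, which require the index register to represent $i$ and set $y_i$ to $b$. The check becomes $2k$ actions $check_i^b$, which require the index to be $i$ and both the result bit and $y_i$ to be $b$, and which clear $y_i$. Each action requires the marker of its instruction and moves the marker on. Initially all bits are clear and the first guess is the current instruction. The goal is the marker of a final instruction that has no actions.

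**Lemma 8.** *There is a constant $c$, depending only on the DTM, such that $\boldsymbol p_g$ has the following properties.*

1. *It satisfies $k\le n\le k+S^c$ and can be constructed in time polynomial in $k+S$.*
2. *It has exactly one plan.*
3. *For some number $\Lambda$, each round $x$ of this plan starts at time $x\Lambda$, in a state that is computable from $x$ in polynomial time. The round executes $guess_1^{g(x,1)},\ldots,guess_k^{g(x,k)}$ within its first $kS^c$ steps.*

*Proof.* Apart from the $y_i$, the program has polynomially many bits and instructions in $S$. This gives property 1. The only choices occur at guesses, and a wrong guess blocks the corresponding check. This gives property 2. All rounds execute the same sequence of instructions, so they have a common length $\Lambda$. At the start of a round, all bits except those of $x$ are clear. Two consecutive guesses within a round are separated only by the code that increments and tests $i$. This gives property 3. □

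Suppose that the plan for $\boldsymbol p_g$ has a controller with memory $h$. Given $x$ and any $\mu\in\{0,1\}^h$, start the controller with memory contents $\mu$ at the time and state where round $x$ begins. Run it until it has made $k$ guesses, but for at most $kS^c$ steps. Let $E(x,\mu)\in\{0,1\}^k$ be the guessed bits, or $0^k$ if the run fails. Then $E$ has a circuit whose size is polynomial in $k$, $S$ and the size of the controller. Taking $\mu$ to be the true memory contents shows that
$$\text{for every }x\text{ there is a }\mu\in\{0,1\}^h\text{ with }E(x,\mu)=\langle g(x,1),\ldots,g(x,k)\rangle. \tag{1}$$

*Proof of Theorem 6.* Under statement 1, a polynomial-size circuit computes action $t$ of the canonical plan from the instance and $t$. This gives statement 2. Statement 2 implies 3, which implies 4 by Observation 5.

Assume statement 4, let $L\in$ **PSPACE** and let $m$ be a large input length. We identify $L$ with its characteristic function. Apply Construction 7 with $k=m$, with $x=x_1\cdots x_m$ consisting of $m$ words of length $m$, and with $g(x,i)=L(x_i)$. Then $h=O(\log m)$. By (1), a polynomial-size circuit computes from $x$ a list of $2^h$ vectors that contains $\langle L(x_1),\ldots,L(x_m)\rangle$.

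Predict $L(x_i)$ by a majority vote among the vectors that are correct in positions $1,\ldots,i-1$. Each mistake eliminates at least half of the remaining vectors, so there are at most $h\le m/3$ mistakes. Now draw the $x_j$ independently from an arbitrary distribution and draw $i$ uniformly. The prediction errs with probability at most $1/3$. By averaging, we can fix $i$ and all $x_j$ with $j\ne i$, together with their values $L(x_j)$. The result is a polynomial-size circuit with error at most $1/3$ under that distribution.

By the minimax theorem, some distribution over such circuits has error at most $1/3$ on every word of length $m$. With positive probability, the majority of $O(m)$ independent samples is correct on all these words. Hence $L\in$ **P/poly**. □

Bäckström and Jonsson (2012, Section 7.5) also ask whether the conclusion **P** = **NP** of their uniform result, Theorem 15, can be raised to **P** = **PSPACE**. This is an easy consequence of the construction.

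**Corollary 9.** *There is an algorithm that, for every solvable STRIPS instance, outputs some plan with polynomial delay if and only if* **P** = **PSPACE**. *The same holds for polynomial-time random access.*

*Proof.* Given $L\in$ **PSPACE** and a word $w$, use Construction 7 with $\sigma=0$, $k=1$ and $w$ as the parameter, so that $g$ has the value $L(w)$. The first action of the only plan reveals $L(w)$. Conversely, if **P** = **PSPACE**, then each action of the canonical plan is computable in polynomial time. □

### 4.2 Almost $n$ Bits of Memory

**Theorem 10.** *Let $0<\varepsilon<1$. If memory $n-n^\varepsilon$ suffices, even just for the STRIPS instances with exactly one plan, then* **PSPACE** ⊆ **NP/poly**, *and hence* **PSPACE** $=\Sigma_3^p$.

The previous argument fails here for two reasons. We can no longer enumerate the memory contents. Moreover, a state that stores $k$ independent questions has many more than $k$ variables. We therefore derive all $k$ questions from one short seed, by applying the generator of Nisan and Wigderson (1994) to an encoding of $L$.

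**Construction 11.** Let $L\in$ **PSPACE**, let $a\ge1$ be an integer and let $m$ be large in terms of $a$. Put $k=m^a$. Let $\mathbb F$ be the field with $q=2^r$ elements, where $q$ is the least power of two above $200mk^2$. Let $P:\mathbb F^m\to\mathbb F$ be the multilinear polynomial that agrees with $L$ on $\{0,1\}^m$. For $z\in\mathbb F^m$ and $v\in\{0,1\}^r$ put
$$f(z,v)=P(z)\odot v,$$
where $\odot$ is the inner product of bit strings modulo 2. The input of $f$ has $(m+1)r\le m^2$ bits.

Choose a prime $u$ with $m^2\le u\le2m^2$. Let $\pi_1,\ldots,\pi_k$ be the first $k$ polynomials of degree less than $a$ over $\mathbb Z_u$, and put
$$D_i=\{(j,\pi_i(j))\mid 0\le j<(m+1)r\}.$$
Two different sets $D_i$ share fewer than $a$ elements. A seed $x$ has $\sigma=u^2$ bits, indexed by $\mathbb Z_u^2$, and we define $g(x,i)=f(x|_{D_i})$.

The value $P(z)$ is a sum of $2^m$ terms, each computable in polynomial space. Thus $g$ is computed in space $S=m^b$ by a DTM that takes $m$, $a$, $u$ and the field as parameters. Both the DTM and the constant $b$ depend only on $L$, since $a$ affects only quantities of $O(\log m)$ bits and $m$ is large.

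**Lemma 12.** *Let $g$ be as in Construction 11. Suppose that, for every $x$, a nondeterministic circuit $T(x,y)$ accepts $y=\langle g(x,1),\ldots,g(x,k)\rangle$ and accepts at most half of all $y\in\{0,1\}^k$. Then $L\cap\{0,1\}^m$ has a nondeterministic circuit of size polynomial in $k$ and the size of $T$.*

*Proof.* Choose $x$ uniformly, let the first $i$ bits of $y$ be $g(x,1),\ldots,g(x,i)$ and let the remaining bits be uniform. The acceptance probability is at most $1/2$ for $i=0$ and is 1 for $i=k$. It therefore increases by at least $\delta=1/(2k)$ from $i-1$ to $i$, for some $i$. Fix the bits of $x$ outside $D_i$ and the bits $y_{i+1},\ldots,y_k$ so that this gap is preserved. Each $g(x,j)$ with $j<i$ now depends on fewer than $a$ bits and can be tabulated. Write the remaining inputs as $x|_{D_i}=(z,v)$ and $y_i$, and call the resulting nondeterministic circuit $W(z,v,y_i)$.

For $z\in\mathbb F^m$ and $e\in\mathbb F$ define
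$$A(z,e)=\Pr_v[W(z,v,e\odot v)=1],\qquad B(z)=\Pr_{v,y_i}[W(z,v,y_i)=1],$$
and put $\beta=\mathbb E_zB(z)$. The gap says that $\mathbb E_zA(z,P(z))\ge\beta+\delta$. With $\varphi(z,v)=(W(z,v,0)-W(z,v,1))/2$ we also have
$$A(z,e)-B(z)=\mathbb E_v\big[\varphi(z,v)(-1)^{e\odot v}\big]. \tag{2}$$

Fix an input $w\in\{0,1\}^m$ and consider the curve $\gamma(t)=w+td_1+t^2d_2$, for uniform $d_1,d_2\in\mathbb F^m$. The points $\gamma(t)$ with $t\ne0$ are uniform and pairwise independent. All averages over $t$ below are over $t\neq0$. Call a univariate polynomial $Q$ of degree at most $2m$ *heavy* if
$$\mathbb E_tA(\gamma(t),Q(t))\ge\beta+3\delta/4 .$$
By Chebyshev's inequality, except with probability $32k^2/(q-1)$, the polynomial $P\circ\gamma$ is heavy and $\mathbb E_tB(\gamma(t))\le\beta+\delta/4$. Assume that both hold.

Put $\chi_Q(t,v)=(-1)^{Q(t)\odot v}$. By (2), every heavy $Q$ satisfies $\mathbb E_{t,v}[\varphi(\gamma(t),v)\chi_Q(t,v)]\ge\delta/2$. For $Q\ne Q'$ we have
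$$\mathbb E_{t,v}[\chi_Q\chi_{Q'}]=\Pr_t[Q(t)=Q'(t)]\le 2m/(q-1)\le\delta^2/2 .$$
Let $H$ be the number of heavy polynomials. Since $|\varphi|\le1/2$, summing over them and applying the Cauchy–Schwarz inequality gives $H^2\delta^2\le H+H^2\delta^2/2$. Hence $H\le8k^2$.

Next choose $t_0\ne0$ uniformly and put $z_0=\gamma(t_0)$. Some heavy polynomial other than $P\circ\gamma$ takes the value $P(z_0)$ at $t_0$ with probability at most $16mk^2/(q-1)$. The two failure probabilities add up to less than $1/4$. So, with probability at least $3/4$, the heavy polynomials with $Q(t_0)=P(z_0)$ consist of $P\circ\gamma$ alone. In this case call the triple $(t_0,z_0,d_2)$ *good* for $w$.

The triple is uniformly distributed whatever $w$ is, and together with $w$ it determines $\gamma$. By a Chernoff bound, there is thus a list of $O(m)$ triples of which a majority are good for each $w\in\{0,1\}^m$. Build this list, the values $P(z_0)$ and the threshold for heaviness into a circuit. On input $w$, the circuit guesses a majority of the triples. For each of them it guesses a polynomial $Q$ of degree at most $2m$ with $Q(t_0)=P(z_0)$ and $Q(0)=1$. It certifies that $Q$ is heavy by guessing accepting computations of $W$ for sufficiently many of the $q(q-1)$ pairs $(t,v)$.

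If $w\in L$, this succeeds with the good triples and $Q=P\circ\gamma$. Conversely, any majority contains a good triple, so acceptance implies $L(w)=P(\gamma(0))=1$. □

*Proof of Theorem 10.* Let $L\in$ **PSPACE**, let $b$ be as above and let $c$ be the constant of Lemma 8. Neither depends on $a$, so we may choose $a>bc/\varepsilon$. For large $m$, apply Construction 7 to the function $g$ of Construction 11. The instance has size polynomial in $m$ and exactly one plan. By assumption, this plan has a controller of size polynomial in $m$ with memory
$$h\le n-n^\varepsilon\le k+m^{bc}-m^{a\varepsilon}\le k-1 .$$
Let $T(x,y)$ guess $\mu\in\{0,1\}^h$ and accept if $E(x,\mu)=y$. It accepts the correct vector by (1), and it accepts at most $2^{k-1}$ vectors for each $x$. Lemma 12 gives $L\in$ **NP/poly**, and Theorem 2c completes the proof. □

## 5. Optimality Relative to an Oracle

Relative to an oracle $O$, we allow each action one *oracle test* as an additional precondition. A test lists some variables and requires that the string of their current values is in $O$, or that it is not. An instance of size $N$ thus tests only strings of length at most $N$. Controllers and CSARs may also consult $O$.

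Theorems 6 and 10 then relativize, with the usual convention that polynomial-space machines ask queries of polynomial length. It is enough to add query instructions to Construction 7, since the remaining arguments use circuits only as subroutines. In particular, by Theorem 2b, memory $n-n^\varepsilon$ never suffices relative to an oracle that makes the hierarchy infinite.

**Theorem 13.** *There are an oracle $O$, a polynomial $p$ and a function $\varepsilon(N)\to0$ such that, relative to $O$,*

1. *the polynomial hierarchy is infinite, and*
2. *the canonical plan of every solvable instance has a controller of size at most $p(N)$ and memory at most $(1+\varepsilon(N))n$.*

The idea is to divide the plan into long blocks. During each block, the controller collects a short packet of directions for the next block. Each bit of the packet is a parity of oracle bits, one for each step, which hides it from the polynomial hierarchy. The oracle also has tables that turn packets into actions. These tables must not reveal too much, so they are based on partial knowledge of the oracle. A switching lemma shows that a short packet can supply the knowledge that they lack.

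### 5.1 A Switching Lemma

Consider a finite set of *cells*. Cell $v$ has an integer *weight* $c(v)\ge1$ and at most $2^{c(v)}$ possible values, of which a non-empty subset are *regular*. The weight of a set of cells is the sum of their weights. A *term* constrains at most $T$ cells, each to a set of values that contains a regular value. A *restriction* assigns values to some cells and leaves the others *free*, and a *completion* of it assigns values also to the free cells.

A restriction *refutes* a term if it violates one of its constraints. It *decides* a list of terms if it refutes all of them, or if the first unrefuted term has no free cell. In that case all completions have the same first true term, if any.

**Lemma 14.** *Let at most $M$ lists of terms and integers $K,D\ge1$ be given. Let $\rho$ leave each cell $v$ free with probability*
$$p_v=2^{-(K+2)c(v)}/(12T)$$
*and otherwise give it a uniform regular value, independently for all cells. With probability at least $1-M2^{-D}$, the following holds. For every completion $\alpha$ of $\rho$ there is a set $Z$ of fewer than $D$ cells such that each list is decided by $\rho\cup\alpha|_{Z\cup Y}$, for some set $Y$ of weight at most $(\log M)/K$ that may depend on the list. Both sets contain only cells that occur in the lists.*

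*Proof.* Fix $\rho$ and $\alpha$. A *run* on a list extends a given restriction in *phases* until the list is decided. Each phase takes the first unrefuted term and reads all its free cells from $\alpha$. Start with $Z=\varnothing$. As long as the run from $\rho\cup\alpha|_Z$ on some list reads cells of total weight above $(\log M)/K$, add these cells to $Z$. If this process stops with $|Z|<D$, then the conclusion holds for $\alpha$.

Call $\rho$ *bad* if the process reaches $D$ cells for some $\alpha$. Fix such a process for each bad $\rho$, and let $v_1,\ldots,v_D$ be the first cells added. Extend $\rho$ to $\rho^*$ by giving each $v_i$ a regular value that satisfies the term of its phase. Also form a *record* that states, for each $i$:

- whether $v_i$ starts a run, starts a further phase, or continues a phase;
- the list used, if $v_i$ starts a run;
- the position of $v_i$ in its term, and the value $\alpha(v_i)$.

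We can recover $\rho$ from $\rho^*$ and the record. Suppose that the cells of all earlier phases have been identified and reset to their values under $\alpha$. The term of the next phase is then the first unrefuted term of the current list. Indeed, the terms before it were already refuted when the phase began. The cells of this term that were free then now have satisfying values or, in the last phase, may still be free. The record identifies the cells of the phase, and we continue.

Suppose that the record has $\nu$ runs. All but the last are complete, so $\prod_i2^{-Kc(v_i)}\le M^{1-\nu}$. Therefore
$$\frac{\Pr[\rho]}{\Pr[\rho^*]}\le\prod_{i=1}^D2p_{v_i}2^{c(v_i)}\le M2^{-D}\cdot\Big(M^{-\nu}\prod_{i=1}^D\frac{2^{-c(v_i)}}{3T}\Big).$$
The expression in parentheses is at most the probability of obtaining this record when the recovery procedure is run on $\rho^*$ with every entry chosen uniformly at random. For fixed $\rho^*$, these expressions thus sum to at most 1. Summing over $\rho^*$ bounds the probability of a bad restriction by $M2^{-D}$. □

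### 5.2 One Stage of the Oracle

The oracle has *witness*, *share*, *table* and *direct* strings, distinguished by a two-bit prefix, which is $00$ for witness strings. Strings that are never explicitly included are absent.

A stage has constants $d'$, $J\ge1$ and $K\ge K_0$, where $K_0\ge3$ is an absolute constant chosen in the proof of Lemma 17. It also has an integer parameter $\lambda$, which is large in terms of these constants. Put $m=\lambda^2$. We assume that all strings shorter than $m^{J+1}$ are already settled, except for those that the stage introduces.

**Construction 15.** For $1\le j\le J$, an instance has *level* $j$ if $m^j\le N<m^{j+1}$. Put
$$r_j=(12K)^{J-j}\lambda,\qquad R_j=2^{r_j},\qquad T_j=2^{Kr_j},\qquad w=Kr_1+1 .$$
Since $\lambda$ is large, we have $w<m$ and $K\le\lambda$, and $\log N\le\lambda$ on all levels.

*Cells.* For each $i\in\{0,1\}^{d'm}$ and $y\in\{0,1\}^m$ there is a *witness cell* $(i,y)$ of weight $w+1$. Its regular values are the numbers $z<2^w$, written with $m$ bits, and it has one further value $\bot$. Among the strings $00iyz$ with $|z|=m$, the oracle contains only the one given by the value of the cell, and none if the value is $\bot$.

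For each instance of level $j$, each $b\le2^n$ and each position from 1 to $n$, there is a *bundle* of $R_j$ *share cells* of level $j$. A share cell has weight $\lambda$ and the regular values 0 and 1. Its value says whether its share string is in the oracle. This string encodes the instance, $b$, the position and the index within the bundle, and it is padded to length at least $m^{j+1}$.

The *name* of a cell is the binary number given by a 1 followed by $00iy$ or by its share string. The cells *visible* on level $j$ are the witness cells and the share cells of lower levels. Starting with the empty restriction $\rho_0$, perform the following steps for $j=1,\ldots,J$. The first step is common to all instances of level $j$, while the others are performed for each of them.

*Restriction.* Extend $\rho_{j-1}$ to $\rho_j$ by applying the random restriction of Lemma 14, with $T=T_j$, to the visible cells that are still free.

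*Routes.* A *hint* $\eta=(\zeta,\xi)$ has at most $N^3$ bits. Here $\zeta$ assigns values to some named cells, while $\xi$ consists of a prime and a partial map from residues to values. A hint completes $\rho_j$ on the visible cells as follows. A free cell gets its value from $\zeta$ if possible. Otherwise it gets the value that $\xi$ lists for the residue of its name, if this exists and is legal, and otherwise 0. Let $route_\eta(s,u,\ell)$ be the first sequence of $\ell$ actions that leads from state $s$ to state $u$ under this completion, if there is one. Every segment of a route is the route of its length between its own endpoints, since it could otherwise be replaced by an earlier sequence.

*Survivors.* For each $b\le2^n+K$, choose an independent uniformly random function $H_b$ from states to strings of $\lceil n/K\rceil$ bits. A *question* consists of a hint $\eta$, numbers $t<\ell<2^n$, a state $s$ and $K$ hash values. Put $b=\lfloor t/R_j\rfloor$, and write $\tau_{b'}=\min(b'R_j,\ell)$ for all $b'$. Consider each existing $route_\eta(s,u,\tau_{b+K}-t)$, started at time $t$, and let $u_1,\ldots,u_K$ be its states at times $\tau_{b+1},\ldots,\tau_{b+K}$. If $H_{b+1}(u_1),\ldots,H_{b+K}(u_K)$ are the given hash values, then $u_1$ is a *survivor* of the question.

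*Tables.* Table strings record, bit by bit,

- the first action of $route_\eta(s,u,\ell)$, for all $\eta$, $s$, $u$ and $\ell<2^n$, and
- the least survivor of a given question that has a given residue modulo a given prime below $2^N$.

Undefined entries are zero. Table strings encode the instance and the arguments, and they are padded to length at least $m^{j+1}$.

The construction is not circular, because an instance of level $j$ cannot test share or table strings of level $j$ or higher. Every string that it can test is settled or governed by a visible cell. Since $m^{j+1}\le N^2$, its own share and table strings have length $O(N^3)$.

For an instance of level $j$, states $s,u$ and $\ell\le\min(T_j,2^n-1)$, we define a list $F(s,u,\ell)$. Take, in lexicographic order, the sequences of $\ell$ actions that lead from $s$ to $u$ under some completion of $\rho_{j-1}$. Each sequence determines the strings that it tests. It contributes the term that expresses the success of these tests, as a condition on the cells that are free in $\rho_{j-1}$. This is a term in the sense of Section 5.1. The only case to check is a constraint satisfied by $\bot$, and such a constraint excludes at most $T_j<2^w$ regular values.

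**Lemma 16.** *For large $\lambda$, the random choices in Construction 15 can be fixed so that the following properties hold.*

1. *For each instance of level $j$ and each completion $\alpha$ of $\rho_j$ on the visible cells, there is a set $Z$ of fewer than $6N$ cells such that every list $F(s,u,\ell)$ is decided by $\rho_j\cup\alpha|_{Z\cup Y}$, for some $Y$ of weight at most $3n/K$. All cells in $Z$ and $Y$ have names of at most $N+1$ bits.*
2. *Every question for an instance of size $N$ has fewer than $N^4$ survivors.*
3. *The restriction $\rho_J$ leaves more than $2^{\lambda/4}$ cells free in every bundle, and it leaves some witness cell $(i,y)$ free for every $i$.*

*Proof.* We show that each property fails with probability tending to 0.

The lists of level $j$ are determined before $\rho_{j-1}$ is extended. Lemma 14 with $M=2^{3n}$ and $D=6N$ shows that property 1 fails for a given instance with probability at most $2^{-3N}$. There are at most $2^N$ instances of each size $N\ge m$.

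For property 2, fix $\rho_j$ and a question. Prefixes of routes are routes, so each of the states $u_1,\ldots,u_K$ determines $u_1$. The events that different states survive thus depend on disjoint sets of entries of the hash functions, and they are independent. There are at most $2^n$ routes to consider, and each matches the $K$ hash values with probability at most $2^{-n}$. Hence the probabilities of these events sum to at most 1, and $N^4$ or more of them occur with probability at most $1/(N^4)!$. There are only $2^{O(N^3)}$ pairs of an instance of size $N$ and a question.

For property 3, a share cell survives the restriction on a later level $j'$ with probability
$$2^{-(K+2)\lambda}/(12T_{j'})\ge2^{-3Kr_{j'}} .$$
Since $\sum_{j'>j}3Kr_{j'}\le r_j/2$, a bundle of level $j$ has at least $2^{r_j/2}\ge2^{\lambda/2}$ free cells in expectation. For each $i$, the expected number of free witness cells is $2^{\lambda^2-O(\lambda)}$. By a Chernoff bound, each requirement fails with probability $\exp(-\Omega(2^{\lambda/2}))$. The number of requirements is $2^{m^{O(1)}}$, where the constants depend only on the stage. □

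Fix such choices. All tables of the stage are now determined, while the cells that are free in $\rho_J$ are not.

**Lemma 17.** *Fix a completion $\alpha$ of $\rho_j$ on the visible cells and an instance of level $j$ that is solvable under $\alpha$. Then parities can be prescribed for the bundles of this instance so that, whenever the bundles have these parities, the canonical plan has a controller of size $N^{O(1)}$ and memory $n+O(n/K)$. The hidden constants are absolute.*

*Proof.* Let the canonical plan have length $\ell$ and states $s_0,\ldots,s_\ell$. Let $\zeta=\alpha|_Z$, with $Z$ from Lemma 16. This takes $O(N^2)$ bits.

We first show that every segment of the plan of length at most $T_j$ is a route for a hint $(\zeta,\xi)$, where $\xi$ has $O(n/K+\log N)$ bits. Under $\alpha$, the segment is the first sequence of its length between its endpoints, so it gives the first true term of the corresponding list. Take the set $Y$ for this list. It has at most $n$ cells, with names of at most $N+1$ bits, so the names are distinct modulo some prime of $O(\log N)$ bits. Let $\xi$ consist of this prime and the map from the residue of each $v\in Y$ to $\alpha(v)$. Each entry takes $O(c(v))$ bits, because $c(v)\ge\lambda\ge\log N$. The completion given by $(\zeta,\xi)$ agrees with $\alpha$ on $Z\cup Y$. It therefore has the same first true term, as claimed.

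If $n\le Kr_j$, then $\ell<T_j$, so the whole plan is a route for a single hint $\eta$. The controller contains $\eta$ and $s_\ell$, and it looks up the first action of $route_\eta(s_t,s_\ell,\ell-t)$. It needs no memory.

Now assume that $n>Kr_j$, so that $r_j$, $K$ and $\log N$ are all below $n/K$. *Block* $b$ consists of the times $t$ with $\tau_b\le t<\tau_{b+1}$. For each non-empty block, choose $\eta_b=(\zeta,\xi_b)$ as above for the segment from $\tau_b$ to $\tau_{b+K}$. This segment has length at most $KR_j\le T_j$. Put $z_b=H_b(s_{\tau_b})$ for all $b$.

For $t$ in block $b$, consider the question formed by $\eta_b$, $t$, $\ell$, $s_t$ and $z_{b+1},\ldots,z_{b+K}$. The part of the plan from $t$ to $\tau_{b+K}$ is a route for $\eta_b$, so $s_{\tau_{b+1}}$ is a survivor. The questions of the block have at most $R_jN^4$ survivors in total, each an $n$-bit number. Hence there is a prime $q_b$ of $O(r_j+\log N)$ bits modulo which $s_{\tau_{b+1}}$ differs from all the others. Define *packet* $b$ as
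$$\langle\,\xi_b,\ q_b,\ s_{\tau_{b+1}}\bmod q_b,\ z_{b+K}\,\rangle .$$
All packets can be padded to a common length $O(n/K)$. We choose $K_0$ so that this length is at most $n$. Prescribe the bits of packet $b$ as the parities of the bundles with index $b$.

The circuit of the controller contains the instance, $\zeta$ and $\ell$. During block $b$, its memory holds $z_{b+1},\ldots,z_{b+K}$, packet $b$ and an accumulator of the size of a packet. The data for block 0 form the initial memory contents. At time $t$ the controller proceeds as follows.

1. It uses the second table, with the question above and the residue in the packet, to obtain $s_{\tau_{b+1}}$.
2. It uses the first table to output the first action of $route_{\eta_b}(s_t,s_{\tau_{b+1}},\tau_{b+1}-t)$. This is the next action of the canonical plan.
3. For each position of the accumulator, it adds modulo 2 the share with index $t-bR_j$ in the corresponding bundle for packet $b+1$.

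At the end of any block but the last, the accumulator equals packet $b+1$. The controller then replaces the old packet, discards $z_{b+1}$, appends $z_{b+K+1}$ and clears the accumulator. The memory is $K\lceil n/K\rceil+O(n/K)=n+O(n/K)$. Each step makes $O(N)$ queries of length $O(N^3)$, which gives the size bound. □

### 5.3 Completing the Oracle

It remains to use the free cells to keep the levels of the hierarchy apart.

*Proof of Theorem 13.* For each $d$, let $d'$ be given by Theorem 3a for depth $d+2$. For $i\in\{0,1\}^{d'm}$, let $B^O(i)$ be the truth value of
$$\exists y\in\{0,1\}^m\ \forall z\in\{0,1\}^m:\ 00iyz\notin O .$$
The language $L_d=\{1^m\mid\mathrm{Sip}_{d',m}(B^O)=1\}$ belongs to the polynomial hierarchy relative to $O$. We make sure that it is not in $\Sigma_d^p$ relative to $O$.

Enumerate all pairs of a number $d$ and a $\Sigma_d^p$ oracle machine. Stage $e$ treats pair number $e$. Choose $J$ so that the machine runs in time $m^J$ for $m\ge2$, and put $K=K_0+e$. Choose $\lambda$ large, and in particular so that $m$ exceeds the size ranges of all earlier stages and the lengths of all their strings.

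First consider the instances of size $N<m$ that have not yet been treated, in order of increasing size. For each solvable one, let direct strings record the bits of every action of its canonical plan. These strings encode the instance and have length greater than $N$, so they do not affect instances of size $N$ or less. Such an instance has a polynomial-size controller with memory 0. All strings of the present stage are longer than $m$, so they do not affect it either.

Next perform Construction 15, with the choices from Lemma 16. For each $i$, designate one free witness cell $(i,y)$, and give all other free witness cells the value 0. For any table $B$ of $2^{d'm}$ bits, define a random completion as follows.

- Give the designated cell for $i$ the value $\bot$ if $B(i)=1$, and the value 0 otherwise. Restrictions assign only regular values, so $B^O=B$.
- For $j=1,\ldots,J$ in turn, the cells visible on level $j$ now have values, so Lemma 17 prescribes parities for the bundles of level $j$. Use parity 0 where none is prescribed. Choose the free cells of each such bundle uniformly and independently of the other bundles, subject to its parity.

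Every outcome gives all solvable instances of the stage the controllers of Lemma 17. Furthermore, for fixed $B$, the free share cells are $\lfloor2^{\lambda/4}\rfloor$-wise independent uniform bits. Indeed, conditioned on the lower levels, the bundles of a level are independent, and every proper subset of the free cells of a bundle is uniform.

The answer of the machine on input $1^m$ is computed from the oracle bits by a circuit of depth $d+2$ and size $2^{m^{O(1)}}$ (Furst, Saxe, & Sipser, 1984). Each of these oracle bits is now a constant, a free share, or the negation of some $B(i)$. Suppose that the machine were correct for every $B$ and every outcome. By Theorem 3b, the circuit would then output $\mathrm{Sip}_{d',m}(B)$ with probability at least $2/3$ for every $B$, even if the free shares were fully independent uniform bits. For large $\lambda$, this contradicts Theorem 3a. We may thus fix a table $B$ and an outcome for which the machine errs.

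All strings added later have length at least $m^{J+1}$, so they affect neither this error nor the instances already treated. This proves statement 1. Every solvable instance receives either direct strings or a controller from Lemma 17. The constants in that lemma are absolute and $K$ tends to infinity with the stage, which proves statement 2. □

**Corollary 18.** *Relative to the oracle of Theorem 13, the polynomial hierarchy is infinite and every solvable instance has an optimal plan with a polynomial CSAR. For every fixed $0<\varepsilon<1$, memory $(1+\varepsilon)n$ suffices relative to this oracle, but memory $n-n^\varepsilon$ does not.*

*Proof.* Use Observation 5, Theorem 13 and the relativized Theorem 10. The finitely many instances with $\varepsilon(N)>\varepsilon$ can have their plans stored explicitly. □

## 6. Discussion

We first place the results and techniques in context and then list what is left open.

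### 6.1 Related Work

Liberatore (2005) observes that **PSPACE** collapses into the polynomial hierarchy if a **PSPACE**-hard problem always has short solutions that can be verified within the hierarchy. Theorem 20 of Bäckström and Jonsson (2012) uses the same principle. Our lower bounds assume nothing about verification. Fearnley, Peled, and Schewe (2012) derive **EXPTIME** ⊆ **P/poly** from the existence of small and fast models for all satisfiable CTL formulas. Their systems read input, so a hard question can be supplied from outside. A plan has no input, and our instances must work through all the questions themselves.

The last step of Theorem 6 is a version of the argument that languages with few candidate characteristic vectors have small circuits (Amir, Beigel, & Gasarch, 2003), using the halving algorithm (Littlestone, 1988). Lemma 12 is assembled from known tools. Besides the generator of Nisan and Wigderson (1994), it uses the code and the decoding ideas of Sudan, Trevisan, and Vadhan (2001). Reconstruction by nondeterministic circuits was developed by Miltersen and Vinodchandran (2005) and by Shaltiel and Umans (2005). We included a proof because we need a test that sees the seed, and a space bound whose exponent is independent of the output length.

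The oracle builds on Impagliazzo (2011) and Hirahara and Nanashima (2021), who use successive random restrictions to define oracles with partial knowledge of themselves. The use of parity to hide information from the hierarchy goes back to Furst et al. (1984). Lemma 14 is a weighted variant of the multi-switching lemma of Håstad (2014), proved with the encoding method of Razborov (1995). The hash values along the plan resemble tree codes (Schulman, 1996). They let the controller renew its knowledge of the future in small pieces, so that it never has to store two full states.

### 6.2 Conclusions and Open Questions

Table 1 summarises the results.

| Representation of polynomial size | If it exists for all solvable instances |
|---|---|
| CRAR, or memory $O(\log N)$ | **PSPACE** ⊆ **P/poly**, and conversely |
| Memory $n-n^\varepsilon$ | **PSPACE** ⊆ **NP/poly** |
| Memory $(1+\varepsilon)n$, or CSAR | No collapse of the hierarchy follows by a relativizing proof |

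Table 1: Consequences of compact representations.

Theorem 13 concerns instances with oracle tests, and it does not show that ordinary STRIPS instances have CSARs. A negative answer for them could come from a non-relativizing proof or from a different complexity assumption. It would also be interesting to determine the lower-order term of the threshold, and to learn whether the conclusion of Theorem 6 persists for more than logarithmic memory. Finally, our hard instances use actions with several effects, and we have not examined the threshold for unary actions or restricted causal graphs.
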